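\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsthm, amsmath, amssymb}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbf{E}}
\newcommand{\F}{\mathbb{F}_2}

\title{LSF-Join by Counting Equations:\\ A Short Proof with No False Negatives}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A set similarity join reports the pairs of input sets that have a large overlap. The LSF-Join
algorithm of Rashtchian, Sharma, and Woodruff computes such a join in one round of communication
by having each set solve a random system of linear equations. The proof of its accuracy uses
pairwise independence, a variance bound, Chebyshev's inequality, and $O(\log N)$ independent runs.
We make the equations homogeneous, as in Pagh's CoveringLSH. The whole argument then reduces to one
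fact: $n-1$ homogeneous linear equations in $n$ unknowns have a nonzero solution. With the same
parameters, a single run finds every similar pair with certainty. We also give a short proof for
the unmodified algorithm. One of the published bounds needs a correction: the input-independent
bound on local work is false for general inputs. We give a counterexample and determine the exact
expected work, which agrees with the authors' own data-dependent bound.
\end{abstract}

\section{Introduction}
Finding the similar pairs among $N$ sets is a basic step in recommendation and graph mining. On a
cluster, a natural approach is to copy each set into a few buckets, send each bucket to a processor,
and compare only the sets that meet there. Rashtchian, Sharma, and Woodruff~\cite{RSW} designed such
a scheme, LSF-Join, for low similarity thresholds and skewed data. Their main result combines three
guarantees.
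\begin{enumerate}
\item {\bf Accuracy.} A similar pair shares a bucket with probability at least $1/2$, so that
$O(\log N)$ runs find all similar pairs with high probability
\cite[Lemma 4 and the paragraph after it]{RSW}.
\item {\bf Communication and Work.} The number $k$ of buckets controls a tradeoff between the
copies sent and the comparisons made \cite[Theorem 1, refined in Theorem 3]{RSW}.
\item {\bf Fast Filtering.} A set can list its own buckets without examining all $k$ of them
\cite[Theorem 2]{RSW}.
\end{enumerate}

Accuracy is the delicate part, because fast filtering makes the buckets dependent. The buckets of a
set are the solutions of a random system $Ai=b$ over $\F$. Two similar sets miss each other when
their combined system is inconsistent, and the second moment method is used to control this event.
We remove the event altogether by taking $b=0$ and discarding the solution $i=0$. The parameters
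of~\cite{RSW} already leave a similar pair with more unknowns than equations.

\subsubsection*{Problem Set-up}
We work in the setting of \cite[Section 3]{RSW}. A bipartite graph $G=(U,V,E)$ has a set $U$ of
\emph{dimensions} and a set $V$ of $N\ge2$ \emph{nodes}. Each node $v$ has a neighborhood
$\Gamma(v)\subseteq U$ of size $d$, stored as a sorted list. The degrees of the dimensions are
arbitrary. For a threshold $\tau\in(0,1]$, distinct nodes $u,v$ are \emph{close} if their cosine
similarity is at least $\tau$. This means $|\Gamma(u)\cap\Gamma(v)|\ge\tau d$, or equivalently,
\[
|\Gamma(u)\cup\Gamma(v)|\le(2-\tau)d .
\]
The nodes are initially spread over $p$ processors that share their randomness. Words have
$O(\log N)$ bits, and the name of a node, dimension, bucket or processor fits in one word. A word
operation, including reading a shared random word, takes unit time.

\emph{Communication} is the number of copies of nodes that are sent. The \emph{load} of a processor
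is the number of copies it receives, and its \emph{work} is the number of pair comparisons it makes.
A comparison takes $O(d)$ time. To express the work, define the \emph{overlap factor} of $G$, for a
parameter $\alpha\in(0,1)$, as the following average over pairs of distinct nodes:
\[
\lambda=\binom N2^{-1}\sum_{\{u,v\}}\alpha^{-|\Gamma(u)\cap\Gamma(v)|}.
\]

\subsubsection*{Our Contributions}
Theorem~\ref{thm:main} derives all three guarantees from one short lemma, under the parameter
assumptions of~\cite{RSW}. The proof needs no independence between buckets, no variance, no tail
inequality, no repetition and no union bound. Its conclusion is also stronger: the output is always
complete, and the $O(\log N)$ overhead disappears. The use of linearity of expectation for the costs
and of Gaussian elimination for the filtering is retained from~\cite{RSW}.
Section~\ref{sec:original} covers the original filters, with failure probability $1/4$ in place of
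$1/2$.

There is one published statement that we do not prove as printed, because it is false. Theorem~1
of~\cite{RSW} asserts expected work $O(N^2k^{1-2/(2-\tau)}/p)$ with no condition on the overlaps. The
true order is $\lambda$ times this quantity, so the printed bound holds exactly when $\lambda=O(1)$.
Section~\ref{sec:work} shows that no algorithm that lists the close pairs can meet the printed bound
on all inputs. The data-dependent bound in Theorem~3 of~\cite{RSW} is correct, and we recover it in
full.

\subsubsection*{Related Work}
Locality sensitive filtering is due to Becker, Ducas, Gama, and Laarhoven~\cite{BDGL}, and
Christiani and Pagh~\cite{CP} developed filters for set similarity. Becchetti et al.~\cite{Tour}
recently gave a streamlined analysis of Gaussian filters on the sphere. For LSF-Join, we know of no
analysis other than the original one.

The idea that we borrow is Pagh's CoveringLSH for Hamming space~\cite{Pagh}; see also the account by
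Pham and Pagh~\cite[Section 2.3]{PP}. Pagh assigns a random vector in $\F^{r+1}$ to each coordinate
and indexes hash functions by the nonzero vectors. Points at distance at most $r$ always collide,
because some index is orthogonal to the vectors of all coordinates where they differ. For
$\alpha=1/2$, our buckets are the all-zero buckets of his hash functions, and Lemma~\ref{lem:kernel}
is his argument with one point at the origin. The same dimension count underlies the classical
covering designs from projective geometry~\cite[Section 3]{GKP}. What we add is the observation that
this count, applied to the union of two sets instead of their symmetric difference, gives the
guarantees of LSF-Join at exactly its parameters.

Ahle~\cite{Ahle} obtained set similarity search without false negatives from efficiently decodable
Tur\'an systems, using splitters, tensoring and perfect hashing. His result concerns approximate
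near neighbor queries and, unlike ours, places no restriction on the sizes of the sets.

\section{The Homogeneous LSF-Join Algorithm}
The algorithm forms buckets $S_i\subseteq V$, called \emph{survival sets} in~\cite{RSW}, and searches
each one by brute force. Only the rule for membership in $S_i$ is changed.

\subsection{Setting the Parameters}
As in \cite[Section 2.2]{RSW}, let $\alpha=2^{-\ell}$ and $k=2^n$ for positive integers $\ell$ and
$n$, and assume that
\begin{equation}\label{eq:param}
k\,\alpha^{(2-\tau)d}=2,\qquad\text{that is,}\qquad \alpha^d=(2/k)^{1/(2-\tau)}.
\end{equation}
Taking logarithms gives $(2-\tau)d\,\ell=n-1$.

\subsection{Constructing the Survival Sets}
Give each dimension $w\in U$ an independent, uniformly random $\ell\times n$ matrix $A_w$ over $\F$.
For $T\subseteq U$, let $A_T$ be the $\ell|T|\times n$ matrix formed by the rows of all $A_w$ with
$w\in T$. Put
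\[
K(T)=\{\,i\in\F^n\setminus\{0\} : A_T\,i=0\,\}.
\]
There is one bucket for each of the $k-1$ nonzero vectors $i$, and we put $v$ in $S_i$ when
$i\in K(\Gamma(v))$. The buckets that contain both $u$ and $v$ are therefore indexed by
\begin{equation}\label{eq:union}
K(\Gamma(u))\cap K(\Gamma(v))=K(\Gamma(u)\cup\Gamma(v)).
\end{equation}
Bucket $i$ goes to a uniformly random processor $H(i)$, chosen independently of the matrices. For
example, read $i$ as an integer and let $H(i)=(i+s)\bmod p$ for a shared uniform shift $s$.
Algorithm~\ref{alg:main} uses one round of communication. Like the original, it may report a pair
more than once.

\begin{algorithm}[ht]
\caption{\ Homogeneous LSF-Join}\label{alg:main}
\begin{algorithmic}[1]
\State For each node $v$, list $K(\Gamma(v))$ by Gaussian elimination.
\State For each $i\in K(\Gamma(v))$, send $(i,v,\Gamma(v))$ to processor $H(i)$.
\State Compare every two nodes received with the same index $i$, and report them if they are close.
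\end{algorithmic}
\end{algorithm}

\section{Theoretical Guarantees}
We need two properties of $K$.

\begin{lemma}\label{lem:kernel}
Let $T\subseteq U$.
\begin{enumerate}
\item[(a)] If $|T|\le(2-\tau)d$, then $K(T)\neq\emptyset$ for every choice of the matrices.
\item[(b)] $\E|K(T)|=(k-1)\,\alpha^{|T|}$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) The matrix $A_T$ has $n$ columns and at most $(2-\tau)d\,\ell=n-1$ rows, so its kernel is nonzero.

(b) For each of the $k-1$ vectors $i\ne0$, the $\ell|T|$ entries of $A_T\,i$ are independent fair
bits. They all vanish with probability $2^{-\ell|T|}=\alpha^{|T|}$.
\end{proof}

The main theorem follows by taking $T$ to be one neighborhood or the union of two.

\begin{theorem}\label{thm:main}
Under \eqref{eq:param}, Algorithm~\ref{alg:main} has the following guarantees on every input.
\begin{enumerate}
\item[(i)] It always reports exactly the close pairs.
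\item[(ii)] The expected total communication is
\[
(k-1)\,\alpha^dN=\Theta\big(Nk^{1-1/(2-\tau)}\big),
\]
and the expected load of each processor is a $1/p$ fraction of this.
\item[(iii)] The expected work of each processor is
\[
\frac{k-1}{p}\binom N2\alpha^{2d}\lambda=\Theta\big(\lambda\,N^2k^{1-2/(2-\tau)}/p\big).
\]
\item[(iv)] Generating the buckets takes expected total time $O(N\log^3k+\alpha^dkN+|E|)$. Sending
them takes a further $O(\alpha^dkN\cdot d\log N)$ bits and time in expectation.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) A close pair has $|\Gamma(u)\cup\Gamma(v)|\le(2-\tau)d$, so it shares a bucket by
\eqref{eq:union} and Lemma~\ref{lem:kernel}(a). Line 3 reports this pair, and never reports a pair
that is not close.

(ii), (iii) Node $v$ is sent $|K(\Gamma(v))|$ times, and the pair $\{u,v\}$ is compared
$|K(\Gamma(u)\cup\Gamma(v))|$ times. By Lemma~\ref{lem:kernel}(b), these counts have expectations
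\[
(k-1)\,\alpha^d\qquad\text{and}\qquad(k-1)\,\alpha^{2d-|\Gamma(u)\cap\Gamma(v)|}.
\]
Sum over nodes and over pairs, and substitute $\alpha^d=(2/k)^{1/(2-\tau)}$. A given processor gets
each bucket with probability $1/p$, independently of the bucket's contents.

(iv) The matrix $A_{\Gamma(v)}$ has fewer than $n$ rows, so we can form it and find a basis of its
kernel in time $O(d+n^3)$. Start from $L=\{0\}$, and for each basis vector $z$ append $L+z$ to $L$.
This lists the kernel with one XOR per element. Summing over $v$ and using (ii) gives the first
bound. The second follows because a message has $O(d\log N)$ bits.
\end{proof}

\paragraph{No Amplification Is Needed.}
To find all close pairs with high probability, \cite{RSW} pays for $O(\log N)$ runs. When the close
pairs form a matching, \cite[Theorem 5]{RSW} finds almost all of them with the overhead reduced to an
iterated logarithm, at the price of more rounds. Theorem~\ref{thm:main} needs one run and one round,
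whatever the structure of the close pairs.

\section{Extensions}
The proof of the main theorem is complete. This section treats the original filters and explains
the factor $\lambda$.

\subsection{The Original Filters}\label{sec:original}
Each of the two filters of~\cite{RSW} amounts to another definition of $K$.
\begin{itemize}
\item \emph{Fast-Filter} also draws independent uniform vectors $b_w\in\F^\ell$. With $b_T$ their
concatenation over $w\in T$, it uses $K(T)=\{i\in\F^n:A_T\,i=b_T\}$.
\item \emph{Naive-Filter} draws sets $U_1,\dots,U_k$ by putting each dimension in each set
independently with probability $\alpha$. It uses $K(T)=\{i:T\subseteq U_i\}$. Here $k$ may be any
integer greater than $2$, with the real number $\alpha$ defined by \eqref{eq:param}.
\end{itemize}

\begin{proposition}\label{prop:original}
Both filters satisfy parts (ii) and (iii) of Theorem~\ref{thm:main} with $k$ in place of $k-1$, and
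Fast-Filter satisfies part (iv). Both miss a given close pair with probability less than $1/4$. Hence
$\lceil\frac32\log_2N\rceil$ independent runs find all close pairs with probability at least $1-1/N$.
\end{proposition}
\begin{proof}
Both filters satisfy \eqref{eq:union}, and each of the $k$ indices lies in $K(T)$ with probability
$\alpha^{|T|}$. This is all that the proof of (ii) and (iii) uses. For (iv), Gaussian elimination also
finds one solution if there is any, and we start the list $L$ from it.

Let $T=\Gamma(u)\cup\Gamma(v)$ for a close pair. If the system $A_T\,i=b_T$ has no solution, then some
nonempty subset of its equations sums to the equation $0=1$. There are fewer than $2^{n-1}$ nonempty
subsets, and the sum of each is uniform over the $2^{n+1}$ possible equations. So Fast-Filter misses
the pair with probability less than $1/4$. Naive-Filter misses it with probability at most
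$(1-2/k)^k\le e^{-2}<1/4$. After the stated number of runs, each of the fewer than $N^2$ close pairs is
missed with probability at most $N^{-3}$.
\end{proof}

\subsection{Work as a Function of the Overlaps}\label{sec:work}
The proof of \cite[Lemma 3]{RSW} uses $(\E|S_i|)^2$ in place of $\E|S_i|^2$. This loses the factor
$\lambda$, because nodes with common neighbors tend to survive together. The loss cannot be repaired.

\begin{proposition}\label{prop:counter}
Let $d$ be even, $\tau=\alpha=1/2$, and $N=k=2^{3d/2+1}$. Then \eqref{eq:param} holds and
$N^2k^{1-2/(2-\tau)}=N^{5/3}$. However:
\begin{enumerate}
\item[(a)] There is an input with no close pairs on which either original filter leads to $\binom N2$
comparisons in expectation.
\item[(b)] There is an input on which every algorithm that lists each close pair with probability at
least $1/2$ takes expected total time $\Omega(N^2)$.
\end{enumerate}
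\end{proposition}
\begin{proof}
Give all nodes the same $c$ dimensions, and give each node $d-c$ further dimensions of its own. For
(a), take $c=d/2-1$. No pair is close. Every union of two neighborhoods has size $3d/2+1$, so every
pair shares $k\alpha^{3d/2+1}=1$ bucket in expectation. For (b), take $c=d/2$. All pairs are close, so
the expected length of the output is at least $\frac12\binom N2$.
\end{proof}

The second moment is computed correctly in \cite[Section 4.1]{RSW}, in terms of the \emph{profile}
\[
\Phi=N\alpha^d+\sum_{u\ne v}\alpha^{|\Gamma(u)\cup\Gamma(v)|}=N\alpha^d+N(N-1)\,\alpha^{2d}\lambda .
\]
Thus $\lambda$ is a normalization of the second term of their profile. A processor can group its
messages by hashing, so it spends expected time $O(d)$ per message and per comparison. Parts (ii) and
(iii) of Theorem~\ref{thm:main} then give expected processing time $O(dk\Phi/p)$ per processor and
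$O(dk\Phi)$ in total. This is \cite[Theorem 3]{RSW}.

\subsection{When the Neighborhoods Are Independent}
Heavy skew is compatible with $\lambda=O(1)$, and hence with the printed work bound.

\begin{proposition}
Suppose that the neighborhoods are independent random $d$-sets, and that there are numbers $q_w\ge0$
with $\Pr[T\subseteq\Gamma(v)]\le\prod_{w\in T}q_w$ for all $v\in V$ and $T\subseteq U$. Then
\[
\E\lambda\le\exp\Big((\alpha^{-1}-1)\sum_{w\in U}q_w^2\Big).
\]
\end{proposition}
\begin{proof}
Let $x=\alpha^{-1}-1$ and $u\neq v$. The binomial theorem gives
$\alpha^{-|\Gamma(u)\cap\Gamma(v)|}=\sum_{T\subseteq\Gamma(u)\cap\Gamma(v)}x^{|T|}$. The expectation of
this sum is at most
\[
\sum_{T\subseteq U}\prod_{w\in T}xq_w^2=\prod_{w\in U}(1+xq_w^2)\le\exp\Big(x\sum_{w\in U}q_w^2\Big).
\qedhere
\]
\end{proof}

In the synthetic graph of \cite[Section 5.1]{RSW}, each node samples $10$ of $200$ popular dimensions
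and $10$ of the other $10^7-200$, without replacement. A uniform $a$-subset of an $m$-set contains $t$
given elements with probability at most $(a/m)^t$. The proposition therefore applies with
$\sum_wq_w^2<0.5001$. For $\alpha=1/2$ it gives $\E\lambda<1.65$, although a popular dimension has
expected degree $N/20$.

\section{Conclusion}
The parameter choice of LSF-Join says that a close pair imposes at most $n-1$ equations on $n$
unknowns. Once the equations are homogeneous, this alone proves correctness, and randomness affects
only the cost. Like the analysis of Fast-Filter in~\cite{RSW}, our analysis of the linear filters
takes $1/\alpha$ and $k$ to be powers of two, which forces $d<\log_2k$. For larger $d$, that paper
suggests subsampling the equations, without a proof. We have not analyzed that variant.

\end{document}
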